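# Exact Quadratic Optimization in D + O(√n log n) Rounds of One-Parameter Broadcasts with Precomputed Coefficients

Claude

*Autonomous unpublished manuscript*

This letter determines, up to a logarithmic factor, how many rounds of one-parameter messages are needed in the worst case to minimize a positive-definite quadratic function on a network. The quadratic matrix is fixed, and the coefficients of the algorithm may be computed from it in advance. The linear term is distributed over the nodes. On every connected graph with $n$ nodes and diameter $D$, we obtain the exact minimizer in at most $D+24\sqrt n\log_2 n$ rounds, with each node broadcasting one real number per round. The bound does not require walk-summability and does not depend on the condition number $\kappa$. For normalized data, messages of $O(\log(n\kappa/\eta))$ bits give accuracy $\eta$ in the same number of rounds. For suitable matrices, $D$ rounds are necessary on every graph. Order $\sqrt n$ rounds are necessary on some sparse graphs of diameter $O(n^{1/4})$, even with edge-specific, continuous nonlinear messages. On networks with at most quadratic volume growth and volume doubling, $O(r\log 2r)$ rounds of one-parameter broadcasts match the worst-case accuracy of any $r$-round algorithm with unlimited messages.

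## 1 Introduction

Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes and diameter $D$. We study the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\tfrac12x^\top Jx-h^\top x, \tag{1.1}$$

where $J$ is symmetric positive definite, is scaled to have unit diagonal, and has $J_{ij}=0$ for distinct nonadjacent nodes. Node $i$ holds $h_i$. By communicating with its neighbors, it must find the $i$th component of $x^*=J^{-1}h$.

In sensor networks, the same $J$ often serves many vectors $h$. When a gaussian field is estimated repeatedly, for example, $J$ describes the model and $h$ carries the new measurements. We therefore allow the coefficients of an algorithm to be designed from $J$, as is usual for graph filters (Segarra, Marques, & Ribeiro, 2017), and we count the rounds needed for each $h$.

On a tree, the min-sum algorithm is exact after $D$ rounds (Pearl, 1988). On graphs with cycles, it converges asymptotically if $J$ is walk-summable, meaning that the entrywise absolute value of $I-J$ has spectral radius below 1 (Malioutov, Johnson, & Willsky, 2006). Zhang and Heusdens (2012) proved convergence under the same condition for their linear coordinate-descent (LiCD) algorithm, whose messages have one parameter instead of two. Other matrices have been approached by diagonal loading (Johnson, Bickson, & Dolev, 2009), reweighting (Ruozzi & Tatikonda, 2013), and damped message passing on tree clusters (Ding, Maros, & Scutari, 2026). These are asymptotic methods. Chebyshev and conjugate gradient iterations need $O(\sqrt\kappa\log(1/\eta))$ steps for relative accuracy $\eta$, where $\kappa$ is the condition number of $J$.

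The general methods that terminate exactly take order $n$ rounds. They include flooding $h$, extrapolation (Kokiopoulou & Frossard, 2007), recovery of all inputs from a generic linear iteration (Sundaram & Hadjicostis, 2008), and polynomial graph filters. Nested dissection (Lipton, Rose, & Tarjan, 1979) and feedback message passing (Liu, Chandrasekaran, Anandkumar, & Willsky, 2012) are also exact, but their savings require small separators or a small feedback vertex set.

The closest results concern graph Laplacians. Forster et al. (2021) solve Laplacian systems to high accuracy in $n^{o(1)}(D+\sqrt n)$ rounds. Anagnostides, Lenzen, Haeupler, Zuzic, and Gouleakis (2022) adapt this bound to the topology. These algorithms need no precomputation, unlike ours. They rely on graph sparsification, however, and do not cover general positive-definite matrices.

Zhang and Heusdens asked whether one parameter per message can give a speed comparable to that of min-sum in general. They also attributed the slowness of the Jacobi algorithm to its use of broadcasts. We take up the underlying question: how fast can one-parameter message passing be on a graph with cycles?

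Our main result, theorem 1, is that the guarantee for trees extends to every graph and every positive-definite $J$ at an additive cost of $O(\sqrt n\log n)$ rounds. Broadcasts suffice. To our knowledge, no bound of the form $D+o(n)$ was known for arbitrary graphs and arbitrary positive-definite matrices, even with precomputed coefficients.

The algorithm performs $O(\log n)$ exact block coordinate-descent steps. Each step halves a bound on the number of nodes at which the residual is nonzero. Once few such nodes remain, their residuals are flooded. The main difficulty is to choose blocks that can be solved quickly in a graph that may have no small separators. We show that either a block can be solved by coded broadcasts, or it can be cut at a cost that a potential function absorbs.

The proof draws on several known ideas. The coding argument is that of Ahlswede, Cai, Li, and Yeung (2000) and Koetter and Médard (2003). The choice of blocks is related to region growing (Leighton & Rao, 1999), well-linked decompositions (Chekuri, Khanna, & Shepherd, 2005), the halving hierarchy of Pătraşcu and Thorup (2007), and moving cuts (Haeupler, Wajc, & Zuzic, 2020). Local work on $\sqrt n$ nodes followed by global pipelining is familiar from spanning-tree algorithms (Kutten & Peleg, 1998).

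Section 2 describes the algorithm, and section 3 bounds its number of rounds. Section 4 treats messages with finitely many bits. Section 5 gives the lower bounds, section 6 treats two-dimensional sensor networks, and section 7 concludes.

## 2 Residual-Sweeping Algorithm

We first fix the model and the coordinate-descent step. We then show how to carry out the step by broadcasts. Throughout, logarithms have base 2, $N(i)$ is the set of neighbors of $i$, and $d_i=|N(i)|$. A set of nodes is called connected if it induces a connected subgraph.

**2.1 Message-Passing Framework.** In each round of a *linear broadcast protocol*, every node sends one number, the same to all its neighbors. As in the Jacobi algorithm, a receiver knows which neighbor sent which number. The number sent by node $i$ is a linear combination of $h_i$ and the numbers it has received so far, and so is its estimate $\hat x_i$. The coefficients may depend on $G$, $J$, the node, and the round, but not on $h$.

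As a benchmark, define

$$\omega_i(r)=\Big(\sum_{j:\ \operatorname{dist}(i,j)>r}\big[(J^{-1})_{ij}\big]^2\Big)^{1/2}. \tag{2.1}$$

This is the smallest worst-case error at node $i$, over $\|h\|_2\le1$, that a deterministic $r$-round algorithm with unlimited messages can have. It is attained by collecting all $h_j$ within distance $r$ and summing their contributions. Conversely, let $h$ be the normalized part of row $i$ of $J^{-1}$ beyond distance $r$. Node $i$ cannot distinguish $h$ from $-h$ in $r$ rounds, and the two correct answers are $\pm\omega_i(r)$. Note that $\omega_i(D)=0$.

**2.2 Updating Expressions.** Node $i$ stores an iterate $x_i$ and a residual $g_i$, with $x=0$ and $g=h$ initially. Given $Y\subseteq V$, we minimize $f$ over all coordinates outside $Y$. The minimization separates over the components $C$ of $G-Y$, so the update is

$$u_C=(J_{CC})^{-1}g_C,\qquad u_Y=0,\qquad x\leftarrow x+u,\qquad g\leftarrow g-Ju. \tag{2.2}$$

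The new residual vanishes outside $Y$, and we say that the step *sweeps* the residual onto $Y$. The step preserves the identity

$$x^*=x+J^{-1}g. \tag{2.3}$$

Write $\|g\|_*^2=g^\top J^{-1}g$. Since $u^\top g=u^\top Ju$, we have

$$\|g-Ju\|_*^2=\|g\|_*^2-u^\top Ju\le\|g\|_*^2. \tag{2.4}$$

The set $Y$ need not be contained in the support of the old residual.

**2.3 Parameter Transmissions.** We use three communication procedures. We state them over a field $\mathbb F$, which is $\mathbb R$ except in section 4. The first is ordinary pipelining.

**Lemma 1.** *Let $U$ be connected with $|U|\le s$, and let each $v\in U$ hold a vector $z_v\in\mathbb F^{U}$. Using only broadcasts by nodes of $U$, all these nodes can learn $\sum_v z_v$ in $4s-4$ rounds.*

**Proof.** The case $|U|=1$ is trivial. Otherwise, take a rooted spanning tree of $U$, of depth $d\le s-1$, and number the coordinates from 1. A node at depth $j\ge1$ broadcasts coordinate $a$ of its subtree sum in round $a+d-j$, one round after its children do. The root has the whole sum after $|U|+d-1\le2s-2$ rounds. Pipelining the coordinates back down the tree takes equally long. ∎

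In particular, any $U\times U$ matrix can be applied to a vector distributed over $U$ in $4s-4$ rounds. Each node contributes its own column multiplied by its own entry.

The second procedure is flooding with the priority rule of Lenzen and Peleg (2013).

**Lemma 2.** *In a connected graph, values $g_y$ held by the nodes $y$ of a set $X$ can be broadcast so that each node $v$ has $g_y$ after at most $\operatorname{dist}(v,y)+|X|-1$ rounds.*

**Proof.** Number the nodes. Node $v$ sorts $X$ lexicographically by $(\operatorname{dist}(v,y),y)$. Let $\pi_v(y)\in\{1,\dots,|X|\}$ be the position of $y$ in this order. Node $v$ broadcasts $g_y$ in round $\operatorname{dist}(v,y)+\pi_v(y)$. These rounds are distinct for distinct $y$.

For $v\ne y$, let $w$ be the next node on a shortest path from $v$ to $y$. Then $\operatorname{dist}(v,y)=\operatorname{dist}(w,y)+1$, while $\operatorname{dist}(v,y')\le\operatorname{dist}(w,y')+1$ for every $y'$. Thus every source that precedes $y$ at $w$ also precedes it at $v$, so $\pi_w(y)\le\pi_v(y)$. Hence $w$ sends $g_y$ strictly before $v$ is due to send it. Induction on the distance completes the proof. ∎

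The third procedure delivers data to a group of nodes collectively. No single member of the group has to receive all the data.

**Definition 1.** *Let $C$ be connected and $W,B\subseteq C$, with each $y\in W$ holding a value $g_y$. We say that $W$ can be delivered to $B$ in $T$ rounds within $C$ if there is a $T$-round forwarding schedule with two properties. In each round, each node of $C$ broadcasts at most one of the values it holds. At the end, each value is held by at least one node of $B$.*

The schedules for different groups may conflict. Coding removes the conflict.

**Lemma 3.** *Let $B_1,\dots,B_m\subseteq C$ be disjoint connected sets of $s$ nodes each, with union $S$. Suppose that $W$ can be delivered to each $B_a$ separately in $T$ rounds within $C$, and that $|\mathbb F|>n^2T$. Then for every $M\in\mathbb F^{S\times W}$, there is a linear broadcast protocol within $C$, of $T+4s-4$ rounds, after which each $v\in S$ knows $(Mg_W)_v$.*

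**Proof.** Put $g_v=0$ for $v\in C\setminus W$. In rounds $t=1,\dots,T$, each $v\in C$ broadcasts

$$b_v^{(t)}=\alpha_{v,t}\,g_v+\sum_{t'<t}\ \sum_{w\in N(v)\cap C}\alpha_{v,t,w,t'}\,b_w^{(t')}. \tag{2.5}$$

The *record* of $v$ consists of $g_v$ and all the numbers it receives from nodes of $C$. The stacked records of $B_a$ equal $O_a(\alpha)g_W$, where the entries of the matrix $O_a(\alpha)$ are polynomials of degree at most $T$ in the coefficients $\alpha$.

A forwarding schedule for $B_a$ is a choice of $\alpha$ with entries 0 and 1. For this choice, each $g_y$, $y\in W$, appears as an entry of the stacked records. Hence some $|W|\times|W|$ minor of $O_a(\alpha)$ is a nonzero polynomial.

The product of these minors over all $a$ is nonzero and has degree at most $n^2T<|\mathbb F|$. Fix $\alpha$ at which the product does not vanish. Every $O_a(\alpha)$ then has a left inverse.

Consequently, $(Mg_W)_{B_a}$ is a linear function of the stacked records of $B_a$. It can therefore be written as $\sum_{v\in B_a}z_v$, where $z_v\in\mathbb F^{B_a}$ is a linear function of the record of $v$ alone. Apply lemma 1 in all the groups at once. ∎

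**2.4 Algorithm Implementation.** From now on, $s=\lceil\sqrt n\,\rceil$. A *packing* of a connected set $C$ is an inclusion-maximal family of disjoint connected $s$-node subsets of $C$, called *groups*. It is empty if $|C|<s$. Every connected graph with at least $s$ nodes has a connected $s$-node subset. Thus each component left after removing the groups from $C$ has fewer than $s$ nodes.

**Definition 2.** *A set $Y$ is $T$-admissible for $X$ if every component $C$ of $G-Y$ has a packing such that $X\cap C$ can be delivered to each of its groups in $T$ rounds within $C$.*

**Lemma 4.** *If $g$ vanishes outside $X$ and $Y$ is $T$-admissible for $X$, then update 2.2 can be carried out in $T+8s-6$ rounds.*

**Proof.** Let $S$ be the union of all the groups. All components perform the following steps in parallel.

a. Compute $u_{S\cap C}$ by lemma 3, with $W=X\cap C$ and with $M$ the corresponding submatrix of $(J_{CC})^{-1}$. This takes $T+4s-4$ rounds.

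b. Each node of $S$ broadcasts its entry of $u$. In each component $Q$ of $C\setminus S$, the nodes form their entries of $g_Q-J_{QS}u_S$. This takes one round.

c. The neighbors of $Q$ lie in $S\cup Y$, and $u_Y=0$. Hence $u_Q=(J_{QQ})^{-1}(g_Q-J_{QS}u_S)$. Since $|Q|<s$, lemma 1 computes this in $4s-4$ rounds.

d. Every node broadcasts its entry of $u$ and updates $x$ and $g$. This takes one round. ∎

Table 1 gives the whole algorithm. The sets $X_j$ and the lengths $T_j$ are constructed in section 3.

**Table 1: Residual Sweeping for Computing $x^*=J^{-1}h$.**

| | Stage | Operation |
|---|---|---|
| 0 | *Design (once)* | Choose $X_0=V,X_1,\dots,X_L$ with $X_{j+1}$ being $T_j$-admissible for $X_j$. Compute the coefficients. |
| 1 | *Initialize* | Set $x=0$ and $g=h$. |
| 2 | *Sweep* | For $j=0,\dots,L-1$, apply update 2.2 with $Y=X_{j+1}$, using lemma 4. |
| 3 | *Flood* | Broadcast the values $g_y$, $y\in X_L$, using lemma 2. |
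| 4 | *Output* | Set $\hat x_i=x_i+\sum_{y\in X_L}(J^{-1})_{iy}\,g_y$. |

## 3 Finite-Time Convergence of the Algorithm

We show that an admissible set of half the size always exists. The bound on the number of rounds follows. We then consider asynchronous operation.

**3.1 Halving the Support of the Residual.** The first lemma describes what can prevent delivery.

**Lemma 5.** *Suppose that $W$ cannot be delivered to $B$ in $T$ rounds within $C$. Then there are a nonempty set $F\subseteq W$, sets*

$$F\subseteq A_0\subseteq A_1\subseteq\dots\subseteq A_T\subseteq C\setminus B,$$

*and numbers $c_1,\dots,c_T\ge0$ with $\sum_t c_t<|F|$, with the following property. If $Z_t$ is the set of nodes of $A_t$ that have a neighbor in $C\setminus A_t$, then*

$$|Z_t|\le|A_t|-|A_{t-1}|+c_t,\qquad t=1,\dots,T. \tag{3.1}$$

**Proof.** Build a flow network with a source, a sink, vertices $(v,t)$ for $v\in C$ and $0\le t\le T$, and vertices $[v,t]$ for $v\in C$ and $1\le t\le T$. Its arcs are as follows:

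- source $\to(y,0)$ for $y\in W$, of capacity 1;
- $(v,t-1)\to[v,t]$, of capacity 1, representing a broadcast;
- $[v,t]\to(w,t)$ for $w\in N(v)\cap C$, of infinite capacity;
- $(v,t-1)\to(v,t)$, of infinite capacity, representing storage;
- $(v,T)\to$ sink for $v\in B$, of infinite capacity.

An integral flow of value $|W|$ would decompose into paths that form a forwarding schedule. By the max-flow min-cut theorem, there is therefore a cut of capacity less than $|W|$. It contains no arc of infinite capacity.

Let $\tau_v$ be the least $t$ for which $(v,t)$ is on the source side, with $\tau_v=T+1$ if there is none. Because of the storage arcs, $(v,t)$ is on the source side exactly when $t\ge\tau_v$. Because of the sink arcs, $\tau_v=T+1$ for $v\in B$. Let $\sigma_v$ be the largest value of $\tau$ on $v$ and its neighbors in $C$. Define

$$F=\{y\in W:\tau_y=0\},\qquad A_t=\{v:\tau_v\le t\},\qquad c_t=|\{v:\tau_v<t<\sigma_v\}|.$$

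Suppose that $\tau_v<t<\sigma_v$. Then $(v,t-1)$ is on the source side. Some neighbor $w$ has $(w,t)$ on the sink side, which forces $[v,t]$ to the sink side. Thus the arc $(v,t-1)\to[v,t]$ is cut. The source arcs of $W\setminus F$ are cut as well, so

$$|W|-|F|+\sum_t c_t<|W|.$$

Hence $\sum_tc_t<|F|$, and in particular $F\neq\emptyset$.

Finally, $Z_t=\{v:\tau_v\le t<\sigma_v\}$. At most $|A_t|-|A_{t-1}|$ of these nodes have $\tau_v=t$, and the others are counted by $c_t$. ∎

The next lemma is the central step. It involves only the graph.

**Lemma 6.** *Let $0<k\le n$ and $|X|\le k$, and put*

$$T=\Big\lceil \frac{4n}{s}+\frac{8n\log^2 n}{k}\Big\rceil. \tag{3.2}$$

*Then some set $Y$ with $|Y|\le k/2$ is $T$-admissible for $X$.*

**Proof.** Let $\varepsilon=k/(4n\log n)$, so that $0<\varepsilon\le1$. With the convention $0\log0=0$, define

$$\varphi(U)=\varepsilon|U|\log|U|+\frac{|U|\,|X\cap U|}{4n},\qquad \Phi(Y)=|Y|+\sum_{C}\varphi(C),$$

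where $C$ runs over the components of $G-Y$. For disjoint subsets $U_1,U_2,\dots$ of $U$, we have $\sum_j\varphi(U_j)\le\varphi(U)$. Also,

$$\Phi(\emptyset)=\varepsilon n\log n+|X|/4\le k/2.$$

We claim that if $Y$ is not $T$-admissible, then some strict superset of $Y$ has smaller $\Phi$. This proves the lemma. Indeed, starting from $\emptyset$, at most $n$ enlargements lead to an admissible set $Y$, and $|Y|\le\Phi(Y)\le\Phi(\emptyset)$.

To prove the claim, choose a packing in every component of $G-Y$. Some component $C$ has a group $B$ to which $X\cap C$ cannot be delivered in $T$ rounds. Take $F$, $A_t$, $Z_t$, and $c_t$ from lemma 5. Write $m=|C|$ and $a_t=|A_t|$, so that $1\le a_t\le m-s$. Each $Z_t$ is nonempty because $C$ is connected.

Suppose, for a contradiction, that $\Phi(Y\cup Z_t)\ge\Phi(Y)$ for all $t=1,\dots,T$. Every component of $C\setminus Z_t$ lies in $A_t$ or in $C\setminus A_t$. Therefore

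$$|Z_t|\ge\varphi(C)-\varphi(A_t)-\varphi(C\setminus A_t).$$

The first term of $\varphi$ contributes

$$\varepsilon\Big(a_t\log\frac m{a_t}+(m-a_t)\log\frac m{m-a_t}\Big)\ge\varepsilon\min(a_t,m-a_t)$$

to the right-hand side. The second term contributes at least

$$\frac{|C\setminus A_t|\,|X\cap A_t|}{4n}\ge\frac{s|F|}{4n},$$

because $B\subseteq C\setminus A_t$ and $F\subseteq X\cap A_t$. Together with equation 3.1, this gives

$$a_t-a_{t-1}+c_t\ \ge\ \varepsilon\min(a_t,m-a_t)+\frac{s|F|}{4n},\qquad t=1,\dots,T. \tag{3.3}$$

Since $\sum_tc_t<|F|$, fewer than $4n/s$ indices satisfy $c_t\ge s|F|/(4n)$. At every other index, equation 3.3 gives $a_t-a_{t-1}\ge\varepsilon\min(a_t,m-a_t)$. Hence either

$$a_t\ge(1+\varepsilon)a_{t-1}\qquad\text{or}\qquad m-a_{t-1}\ge(1+\varepsilon)(m-a_t).$$

In both cases, the ratio $a_t/(m-a_t)$ grows by a factor of at least $1+\varepsilon\ge2^{\varepsilon}$. This ratio never decreases and stays in $[1/n,n]$. There are thus at most $2\log n/\varepsilon$ indices of the second kind. It follows that

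$$T<\frac{4n}{s}+\frac{2\log n}{\varepsilon}=\frac{4n}{s}+\frac{8n\log^2n}{k},$$

which contradicts equation 3.2. ∎

**3.2 Synchronous Convergence.** We now state the main result.

**Theorem 1.** *Let $G$ and $J$ be as in equation 1.1, and put $t_0=\lfloor24\sqrt n\log n\rfloor$. There is a linear broadcast protocol, with coefficients depending only on $G$ and $J$, that for every $h$ gives each node $i$ the exact value $x_i^*$ after $D+t_0$ rounds. Moreover, for every integer $r\ge0$, its estimates after $t_0+r$ rounds satisfy*

$$|\hat x_i-x_i^*|\le\sqrt\kappa\;\omega_i(r)\,\|h\|_2,\qquad i\in V. \tag{3.4}$$

**Proof.** If $n\le16$, take $L=0$. There are then no sweeps, and $|X_0|=n\le t_0$.

For $n>16$, put $K=\sqrt n\log n<n$ and $k_j=n/2^j$. Let $L$ be the least index with $k_L\le K$. Since $k_{L-1}>K$, we have

$$L\le\tfrac12\log n,\qquad \sum_{j<L}\frac1{k_j}\le\frac2K.$$

Starting from $X_0=V$, apply lemma 6 with $k=k_j$ to obtain $T_j$ and a set $X_{j+1}$ with $|X_{j+1}|\le k_{j+1}$. By lemma 4, sweep $j$ takes

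$$T_j+8s-6\ \le\ 12\sqrt n+3+\frac{8K^2}{k_j}\ \le\ 13\sqrt n+\frac{8K^2}{k_j}$$

rounds. All the sweeps together take at most $6.5K+16K$ rounds. They leave a residual $g$ supported on $X_L$, where $|X_L|\le K$.

In either case, lemma 2 shows that after $t_0+r$ rounds, node $i$ knows $g_y$ for all $y\in X_L$ within distance $r$. Let its estimate at that time be

$$\hat x_i=x_i+\sum_{y\in X_L:\ \operatorname{dist}(i,y)\le r}(J^{-1})_{iy}\,g_y.$$

Equation 2.3 and the Cauchy-Schwarz inequality give $|\hat x_i-x_i^*|\le\omega_i(r)\|g\|_2$. Equation 2.4 gives $\|g\|_*\le\|h\|_*$, and hence $\|g\|_2\le\sqrt\kappa\,\|h\|_2$. This proves equation 3.4. Taking $r=D$ gives exactness. ∎

By equation 3.4, the protocol trails the best algorithm with unlimited messages by at most $t_0$ rounds, up to a factor $\sqrt\kappa$ in the worst-case error.

**Remark 1.** The design takes randomized polynomial time. Each enlargement in lemma 6 needs at most $n$ maximum-flow computations, and gaussian random coefficients in equation 2.5 succeed with probability 1. These choices depend only on $G$. The other coefficients come from matrix inversions.

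**Remark 2.** The saving in rounds has a local cost. In sweep $j$, node $i$ uses $O(d_iT_j(T_j+s))$ operations and stored coefficients. The total is $O(d_i\,n\log^2n)$, far more than the $O(d_i)$ storage of LiCD or min-sum.

**Remark 3.** Polynomials in $J$ cannot give theorem 1, even if each node uses its own polynomial $p$. Suppose that $(p(J)h)_i=x_i^*$ for all $h$. Then $1-\lambda p(\lambda)$ vanishes at every eigenvalue that has an eigenvector nonzero at $i$. When there are $n$ such eigenvalues, $\deg p\ge n-1$.

**3.3 Asynchronous Convergence.** Suppose that the links are reliable and preserve order, but have arbitrary finite delays. Let each node send 0 in the rounds in which it would be idle. Let it make broadcast $t$ as soon as it has received broadcast $t-1$ from every neighbor. This is the local synchronization rule of Awerbuch (1985). It needs no round numbers in the messages, since receivers can count.

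By induction on $t$, all messages equal those of the synchronous run. The output is therefore exact for every pattern of delays. If the nodes start together, delays are at most $\Delta$, and local computation time is neglected, the run ends within time $(D+t_0)\Delta$.

## 4 Messages with Finitely Many Bits

Over the real numbers, the left inverses in lemma 3 may be badly conditioned. We avoid this problem by coding modulo a prime, so that coding and decoding introduce no error.

**Theorem 2.** *Let $G$ and $J$ be as in equation 1.1, and let $0<\eta<1$. There is a protocol of $D+t_0$ rounds, designed from $G$, $J$, and $\eta$, in which every node broadcasts $O(\log(n\kappa/\eta))$ bits per round. For every $h$ with $\|h\|_\infty\le1$, it achieves $\|\hat x-x^*\|_\infty\le\eta$.*

**Proof.** Put $P=n\kappa\ge2$. The unit diagonal gives $|J_{ij}|\le1$ and $\lambda_{\min}(J)\ge1/\kappa$. Thus $J$ and the inverses of its principal submatrices have entries of modulus at most $\kappa$, and their $\infty$-norms are at most $P$. We also have

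$$\|v\|_\infty\le\|v\|_*\le P\|v\|_\infty, \tag{4.1}$$

where the first inequality follows from $|v_i|\le\sqrt{J_{ii}}\,\|v\|_*$.

Each of steps a to d in lemma 4 multiplies a vector $v$ by a matrix $M$ made of blocks of these matrices. Round both to the nearest multiples of a number $\delta\le1$, obtaining $\tilde v$ and $\tilde M$. Zero entries stay zero, and

$$\|\tilde M\tilde v-Mv\|_\infty\le n\delta(\kappa+\|v\|_\infty). \tag{4.2}$$

The vector $(\tilde M/\delta)(\tilde v/\delta)$ has integer entries. We compute it modulo a prime $p$ by the same procedure as before, now over $\mathbb F_p$. If $p$ exceeds $n^2\max_jT_j$ and twice the modulus of every integer to be recovered, the nodes obtain $\tilde M\tilde v$ exactly. At the end of a sweep, the nodes outside $X_{j+1}$ set their residual to its exact value, 0.

Suppose that a sweep starts with a stored residual satisfying $\|g\|_\infty\le2P$. Each of the four products multiplies earlier errors by at most $P$ and adds the error in equation 4.2. Hence there is an absolute constant $c$ for which the following holds in the $\infty$-norm. All intermediate vectors are bounded by $P^c$, and the new $x$ and $g$ are within $P^c\delta$ of the exact update of the stored $x$ and $g$.

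Take $\delta=\eta P^{-c-5}$. By equations 2.4 and 4.1, a sweep increases $\|g\|_*$ by at most $P^{c+1}\delta$. Initially $\|g\|_*\le P$, and there are $L\le P$ sweeps. By induction, $\|g\|_\infty\le\|g\|_*\le P+1\le2P$ throughout.

Each sweep changes $x+J^{-1}g$ by at most $(1+P)P^c\delta\le P^{c+2}\delta$ in the $\infty$-norm. Rounding the last residual before flooding adds at most $P\delta$. The final error is therefore at most $P^{c+3}\delta+P\delta\le\eta$.

All the integers involved, and $n^2\max_jT_j$, are at most $(P/\eta)^{O(1)}$. By Bertrand's postulate, $p$ can be chosen with $O(\log(P/\eta))$ bits. ∎

## 5 Lower Bounds

The term $D$ is necessary on every graph. Let $J_{ij}=-\theta$ on all edges, with $\theta>0$ small. Every entry of $J^{-1}$ is then positive, so $\omega_i(D-1)>0$ at a node $i$ of eccentricity $D$. On every graph, theorem 1 is thus within an additive $t_0$ of the optimal worst case over $J$.

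We now show that a term of order $\sqrt n$ is also necessary, in a model that allows edge-specific and nonlinear messages. The graph and the simulation argument are adapted from Peleg and Rubinovich (2000).

**Theorem 3.** *For infinitely many $n$, there is a graph with $n$ nodes, at most $2n$ edges, and diameter at most $2n^{1/4}+2$, together with a walk-summable $J$ with $\kappa\le n$, for which the following holds. Consider a deterministic $T$-round algorithm, designed with full knowledge of $J$, that achieves $\|\hat x-x^*\|_\infty\le\eta$ whenever $\|h\|_\infty\le1$. Let $0<\eta\le1/n$.*

1. *If each directed edge carries $\mu$ real parameters per round, each a continuous function of $h$, then $T\ge(\sqrt n-1)/\mu$.*
2. *If each directed edge carries $b$ bits per round, then $T\ge(\sqrt n-1)\min\{1,\ b^{-1}\log(1/(n\eta))\}$.*

**Proof.** Let $q\ge2$ be an integer and $\ell=q^2$. Take $\ell$ disjoint paths, each with one node in each of the columns $0,1,\dots,\ell$. In each of the columns $0,q,2q,\dots,\ell$, add a hub adjacent to all the path nodes of that column. Join consecutive hubs. Then $n=\ell(\ell+1)+q+1$, so $\sqrt n-1\le\ell\le\sqrt n$. There are at most $2n$ edges, and the diameter is at most $2q+2$.

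Set $J_{ij}=-1/2$ on the path edges and $J_{ij}=-\theta$ on the other edges. Let $H$ be the block of $J^{-1}$ whose rows are the path nodes of column $\ell$ and whose columns are the path nodes of column 0. For $\theta=0$, the standard formulas for the second-difference matrix give

$$H=\frac{2}{\ell+2}\,I,\qquad \rho(|I-J|)=\cos\frac{\pi}{\ell+2}<1,\qquad \kappa=\cot^2\frac{\pi}{2(\ell+2)}<n.$$

Fix $\theta>0$ so small that $J$ remains walk-summable, $\kappa\le n$, and

$$\|Hv\|_\infty>\|v\|_\infty/n\qquad\text{for all }v\ne0. \tag{5.1}$$

Let $h$ equal $v\in[-1,1]^\ell$ on the path nodes of column 0 and vanish elsewhere. We may assume $T<\ell$, since otherwise both bounds hold.

Let $V_t$ be the set of nodes, including hubs, in columns greater than $t$. The initial states in $V_0$ do not depend on $v$. All neighbors of $V_t$ lie in $V_{t-1}$, except across at most one edge between hubs. The states in $V_t$ after round $t$ are therefore determined by the states in $V_{t-1}$ after round $t-1$ and at most one message. By induction, the outputs in column $\ell$ are determined by at most $T$ specified messages.

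For part 1, suppose that $\mu T<\ell$. The specified messages define a continuous map from the boundary of $[-1,1]^\ell$ into $\mathbb R^{\ell-1}$. By the Borsuk-Ulam theorem, this map takes the same value at some pair $\pm v$. The outputs in column $\ell$ then agree, while the correct values are $\pm Hv$. By equation 5.1, one of the two errors exceeds $1/n$, a contradiction.

For part 2, take a grid of spacing $2n\eta$ in $[-1,1]^\ell$ with at least $(1/(n\eta))^\ell$ points. By equation 5.1, the solutions for two distinct grid points differ by more than $2\eta$ somewhere in column $\ell$. The specified messages must distinguish all these points, so $bT\ge\ell\log(1/(n\eta))$. ∎

Part 1 shows that the additive term in theorem 1 is optimal up to a factor $O(\log n)$. Part 2 shows the same for theorem 2 when $\eta\le n^{-2}$. In the worst case over graphs, edge-specific transmission, continuous nonlinear processing, and a second parameter per message together gain at most this factor.

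**Remark 4.** Theorem 1 depends on the fact that the matrix being applied is the inverse of a matrix supported on $G$. For comparison, consider the permutation that exchanges the data in the two subtrees of the root of a complete binary tree. It sends $(n-1)/2$ independent numbers across one edge. A linear protocol thus needs at least $(n-1)/2$ rounds for it, although $D\le2\log n$.

## 6 Application to Two-Dimensional Sensor Networks

When $J^{-1}$ decays quickly, min-sum may be accurate long before $\sqrt n$ rounds have passed. On two-dimensional networks, a local use of theorem 1 covers this case too.

Write $\mathcal B(v,r)$ for the set of nodes within distance $r$ of $v$. Assume that for some constant $\beta$,

$$|\mathcal B(v,r)|\le\beta r^2,\qquad |\mathcal B(v,2r)|\le\beta\,|\mathcal B(v,r)| \tag{6.1}$$

for all $v\in V$ and all integers $r\ge1$. Rectangular grids of any size satisfy this with one common $\beta$. So do grids with additional links up to a fixed range.

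**Theorem 4.** *Let $G$ and $J$ be as in equation 1.1, and suppose that equation 6.1 holds. For every integer $r\ge1$, there is a linear broadcast protocol of $O(r\log2r)$ rounds such that*

$$|\hat x_i-x_i^*|\le\omega_i(r)\,\|h\|_2$$

*for all $h$ and all $i$. The implied constant depends only on $\beta$.*

**Proof.** Choose a maximal set of centers with pairwise distances greater than $r$. Assign each node to a center within distance $r$.

Fix a center $c$. Since $|\mathcal B(c,3r)|\le9\beta r^2$, there is a radius $r_c\in\{2r+1,\dots,3r\}$ for which the set $Z$ of nodes at distance exactly $r_c$ from $c$ has $|Z|\le9\beta r$. Put $U=\mathcal B(c,r_c-1)$. Both $U$ and $U\cup Z$ induce connected graphs with at most $9\beta r^2$ nodes and diameter at most $6r$.

Apply theorem 1 within $U$ to compute $u_U=(J_{UU})^{-1}h_U$, and extend $u$ by zero. Let $h^U$ equal $h$ on $U$ and vanish elsewhere. The vector $g=h^U-Ju$ is supported on $Z$, and one more round computes it. Flood it within $U\cup Z$ by lemma 2. After $O(r\log2r)$ rounds in total, each node $i$ assigned to $c$ can form

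$$\hat x_i=u_i+(J^{-1}g)_i=\sum_{j\in U}(J^{-1})_{ij}h_j.$$

Since $\mathcal B(i,r)\subseteq U$, the error is at most $\omega_i(r)\|h\|_2$.

It remains to schedule the centers. The computation for $c$ can overlap only with those for centers $c'$ within distance $6r$. If $r=1$, there are at most $36\beta$ such centers. If $r\ge2$, the balls $\mathcal B(c',\lfloor r/2\rfloor)$ are disjoint subsets of $\mathcal B(c,7r)$, and

$$\mathcal B(c,7r)\subseteq\mathcal B(c',13r)\subseteq\mathcal B\big(c',2^6\lfloor r/2\rfloor\big).$$

By equation 6.1, each of these disjoint balls contains at least a fraction $\beta^{-6}$ of $\mathcal B(c,7r)$. There are thus at most $\beta^6$ such centers. Greedy coloring splits the centers into a number of nonoverlapping classes that depends only on $\beta$. Run the classes one after another. ∎

The comparison in theorem 4 holds for each $J$ separately. Whatever worst-case accuracy min-sum or any other deterministic algorithm reaches in $r$ rounds on such a network, one-parameter broadcasts with precomputed coefficients reach it in $O(r\log2r)$ rounds.

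## 7 Conclusion

For a fixed positive-definite matrix and with precomputed coefficients, one broadcast parameter per node and round gives the exact minimizer in $D+O(\sqrt n\log n)$ rounds on every connected graph. The worst case is within a logarithmic factor of optimal, and the method works with short finite-precision messages. On networks satisfying equation 6.1, such broadcasts match unlimited messages for every matrix, up to a logarithmic factor in the number of rounds.

The results are asymptotic. We have not optimized the constant 24, and we report no experiments. The design uses all of $J$, and the local storage is large. We leave open whether the logarithm can be removed, and whether a single sparse system can be solved in $D+o(n)$ rounds when each node initially knows only its own row of $J$.
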